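\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\vg{\mathbf{g}}\def\vm{\mathbf{m}}\def\vp{\mathbf{p}}
\def\vu{\mathbf{u}}\def\vv{\mathbf{v}}\def\vx{\mathbf{x}}\def\vy{\mathbf{y}}
\def\mP{\mathbf{P}}\def\mI{\mathbf{I}}
\def\sG{\mathbb{G}}\def\sB{\mathbb{B}}\def\sI{\mathbb{I}}\def\gX{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bgmd}{\textsc{BGmD}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\bf A Two-Line Proof of the Convergence Bound for\\
Block Coordinate Geometric Median Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
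\maketitle

\begin{abstract}
Block coordinate geometric median descent (\bgmd), due to Acharya et al., is a method
for training with grossly corrupted gradients. Its main guarantee bounds the expected
squared gradient norm on smooth non-convex problems, and was derived through five
lemmas. We show that the guarantee follows, with implied constant $1$, from Jensen's
inequality applied to the assumed second moment bound $\sigma^2$. The proof uses no
property of the algorithm. In the worst case this loses essentially nothing: whenever
coordinates are dropped, one corrupt gradient can drive \bgmd{} from a minimizer to an
average squared gradient norm of $(1-1/T)\sigma^2$ over $T$ steps. The same example
refutes the memory lemma of the original proof, and shows that the theorem becomes
false if $\sigma^2$ is read as a variance. We also give a short proof of a variance
bound for a memoryless variant.
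\end{abstract}

\section{Introduction}
Many training tasks ask for a stationary point of an average of smooth, possibly
non-convex losses:
\begin{equation}\label{eq:objective}
\min_{\vx\in\R^d}\Big[f(\vx):=\frac1{|\sG|}\sum_{i\in\sG}f_i(\vx)\Big].
\end{equation}
In the robust version of the problem, the learner receives $b$ vectors
$\vg_t^1,\dots,\vg_t^b$ at step $t$. Those indexed by the unknown set $\sG$ are
stochastic gradients. The remaining $\alpha|\sG|$, where $\alpha<1$, come from an
adversary.

\paragraph{Robust SGD via Block Medians.}
A standard defense is to step along the geometric median (\textsc{Gm}) of the received
vectors, which is costly when $d$ is large. Acharya, Hashemi, Jain, Sanghavi, Dhillon
and Topcu \cite{AHJ} proposed \bgmd{} (Algorithm~\ref{alg:bgmd}), which takes the
median on $k$ coordinates and stores the rest in a memory vector. Their main result
\cite[Theorem~1]{AHJ} states that a uniformly chosen iterate $\vx_\tau$ among the
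first $T$ satisfies\footnote{Statements and numbering from \cite{AHJ} refer to the
arXiv version.}
\begin{equation}\label{eq:source}
\E\|\nabla f(\vx_\tau)\|^2=\mathcal{O}\left(\frac{LR_0}{T}
+\frac{\sigma^2\xi^{-2}}{(1-\alpha)^2}
+\frac{L^2\epsilon^2}{|\sG|^2(1-\alpha)^2}\right).
\end{equation}
Here $L$ is the smoothness constant, $R_0$ the initial optimality gap,
$\xi\in[k/d,1]$ a compression factor, and $\epsilon$ the accuracy of the median.

\paragraph{Overview of Our Proof.}
In \cite{AHJ}, $\sigma^2$ bounds the \emph{uncentered} second moment of each good
stochastic gradient. It therefore bounds $\|\nabla f\|^2$ at every point. The middle
term of \eqref{eq:source} is at least $\sigma^2$, and so \eqref{eq:source} holds.

This argument applies to any sequence of points, so \eqref{eq:source} does not by
itself certify progress or robustness. One might expect an analysis that follows the
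iterates to prove more. We show that, under the same hypotheses, no analysis can lower
the error floor below $\sigma^2$ once $k<d$ and one gradient is corrupt.

\paragraph{Contributions.}
\begin{itemize}\setlength\itemsep{0.1em}
\item We prove \eqref{eq:source} under its original hypotheses, with constant $1$ and
without auxiliary lemmas (Theorem~\ref{thm:main}). The companion result under the
Polyak-\L{}ojasiewicz condition needs one short lemma (Theorem~\ref{thm:pl}).
\item We show that our bound is tight for \bgmd{} up to a factor $1-1/T$, even with
exact gradients, exact medians and $R_0=0$ (Theorem~\ref{thm:tight}). The example
contradicts \cite[Lemma~3]{AHJ}, so our proof also closes a gap in the original one.
\item As a complement, we prove a bound of the form \eqref{eq:source} with a variance
in place of $\sigma^2$, for uniform blocks and no memory (Theorem~\ref{thm:var}).
\end{itemize}

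\begin{table}[t]
\centering
\caption{Ingredients of the two proofs of \eqref{eq:source}.}
\vspace{1mm}
\begin{tabular}{@{}lcc@{}}
\toprule
Ingredient & \cite{AHJ} & This work\\ \midrule
Oracle assumption, Jensen's inequality & used & used\\
Contraction of the block selection & Lemma 1 & not needed\\
Bound on the memory & Lemma 3 & not needed\\
Bound on the error of the median & Lemma 4 & not needed\\
Virtual iterates & Lemma 5 & not needed\\
Descent inequality & Lemma 6 & not needed\\
\bottomrule
\end{tabular}
\label{tab:compare}
\end{table}

\section{Related Work}
\paragraph{Analyses of Robust SGD.}
The only earlier proof of \eqref{eq:source} that we know of is the one in \cite{AHJ},
summarized in Table~\ref{tab:compare}. Without compression, median-based SGD is
usually analyzed by bounding the distance from the median to the true gradient. Our
Lemma~\ref{lem:gm} is the classical inequality used for this purpose \cite{LR,Min},
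in the approximate form found in \cite{WLCG}. One can then view the method as gradient
descent with an inexact oracle \cite{AS}, a reduction developed systematically in
\cite{GDH}. Uniformly random blocks are standard in coordinate descent \cite{Nes},
and \cite{GHX} combine a shared random block with robust aggregation and momentum.
Theorem~\ref{thm:var} assembles these known ideas.

\paragraph{Connection to Bounded Gradient Assumptions.}
That a second moment bound controls the true gradient is a textbook observation. The
work closest to ours in its use is \cite{NND}, which shows that such a bound is
incompatible with strong convexity on $\R^d$. The corresponding conflict with the
Polyak-\L{}ojasiewicz condition is noted in \cite[Section~3]{KNS26}.
Lemma~\ref{lem:eb} is known \cite{KNS16}, and we prove it by the usual Ekeland-type
penalization argument (see \cite{Iof}).

\begin{remark}
We claim none of these tools as new. Our contribution is to observe that the second
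moment bound already implies \eqref{eq:source}, and to show that \bgmd{} attains the
resulting bound.
\end{remark}

\paragraph{Connection to Error Feedback.}
The argument of \cite{AHJ} adapts the analysis of compressed SGD with memory
\cite{SCJ,KRSJ}. In \cite{ZL}, error feedback is combined with the geometric median by
giving each worker its own memory, so that good workers never store corrupt data.
\bgmd{} shares one memory among all samples, and Theorem~\ref{thm:tight} exploits this
difference.

\section{Preliminaries}
We work in the setting of \cite{AHJ}. Norms are Euclidean, and $\vx[j]$ is the $j$th
coordinate of $\vx$. We write $f^\ast$ for the minimum value of \eqref{eq:objective}
and $R_0:=f(\vx_0)-f^\ast$. As usual, ``non-convex'' means that convexity is not
assumed.

\begin{definition}[\textbf{Gross Corruption}]
The indices $1,\dots,b$ are split into a good set $\sG$ and a corrupt set $\sB$, with
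$\alpha:=|\sB|/|\sG|<1$. For $i\in\sG$, the vector $\vg_t^i$ is the output of the
oracle below at $\vx_t$ on a fresh sample. Having seen these, an adversary chooses
$\vg_t^i$ for $i\in\sB$ without restriction.
\end{definition}

\begin{definition}[\textbf{Geometric Median}]
A geometric median of $\vy_1,\dots,\vy_b$ is a minimizer of
$\Phi(\vu):=\sum_i\|\vu-\vy_i\|$. A point $\vu$ is a multiplicative
$\epsilon$-approximate median if $\Phi(\vu)\le(1+\epsilon)\min\Phi$, and an additive
one if $\Phi(\vu)\le\min\Phi+\epsilon$.
\end{definition}
The definition in \cite{AHJ} is the multiplicative one. Theorems~\ref{thm:main}
and~\ref{thm:pl} hold for both.

\begin{assumption}[\textbf{Stochastic Oracle}]\label{as:oracle}
For all $i\in\sG$ and $\vx\in\R^d$,
\[
\E_z[\vg_i(\vx,z)]=\nabla f_i(\vx),\qquad \E_z\|\vg_i(\vx,z)\|^2\le\sigma^2 .
\]
\end{assumption}
This is Assumption~1 of \cite{AHJ}, which defines the $\sigma$ in \eqref{eq:source};
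the oracle is written there both as $\vg_i$ and as $\nabla F_i$. The accompanying text
calls $\sigma^2$ a variance bound. However, the displayed condition is uncentered, and
it is the uncentered bound that is used in the proofs of Lemma~4 and Theorem~1 there.

\begin{assumption}[\textbf{Smoothness}]\label{as:smooth}
Each $f_i$ with $i\in\sG$ is differentiable, and for all $\vx,\vy$,
\[
f_i(\vx)\le f_i(\vy)+\langle\nabla f_i(\vy),\vx-\vy\rangle+\tfrac L2\|\vx-\vy\|^2 .
\]
\end{assumption}

\begin{assumption}[\textbf{Polyak-\L{}ojasiewicz Condition, PLC}]\label{as:pl}
The set $\gX^\ast$ of minimizers of $f$ is non-empty and convex, and for some
$0<\mu<L$ we have $\|\nabla f(\vx)\|^2\ge2\mu(f(\vx)-f^\ast)$ for all $\vx$.
\end{assumption}

\section{Block Coordinate Geometric Median Descent (\bgmd)}
Algorithm~\ref{alg:bgmd} restates Algorithms~1 and~2 of \cite{AHJ}. The matrix
$\mP_t$ is the orthogonal projection onto the coordinates in the block $\sI_t$.

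\begin{algorithm}[ht]
\caption{\bgmd{} \cite{AHJ}}\label{alg:bgmd}
\begin{algorithmic}
\STATE \textbf{Input:} $\vx_0\in\R^d$, step size $\gamma$, block size $k$.
Set $\vm_0:=\mathbf 0$.
\FOR{$t=0,1,\dots,T-1$}
\STATE $\vp_t^i:=\gamma\vg_t^i+\vm_t$ for $i=1,\dots,b$
\STATE Draw a block $\sI_t$ of $k$ coordinates, using the scores
$s_j:=\sum_{i=1}^b\vp_t^i[j]^2$ as weights
\STATE $\vm_{t+1}:=\frac1b\sum_{i=1}^b(\mI-\mP_t)\vp_t^i$
\STATE $\vx_{t+1}:=\vx_t-\textsc{Gm}(\mP_t\vp_t^1,\dots,\mP_t\vp_t^b)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Block Selection Strategy.}
The compression factor $\xi\in[k/d,1]$ is a lower bound on the expected fraction of
the total score that the block retains. We need only that $0<\xi\le1$. Our lower bound
uses two facts about the block: it has at most $k$ elements, and it contains a
coordinate of positive score if one exists. Both hold for sampling with or without
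replacement, and for taking the $k$ largest scores.

\paragraph{The Memory Mechanism.}
The memory $\vm_{t+1}$ is a plain average over all $b$ vectors, including the corrupt
ones. At the next step it is added to every vector. The median commutes with
translations, so it does not filter out this common shift.

\section{Convergence Guarantees of \bgmd}
The first two theorems contain Theorems~1 and~2 of \cite{AHJ}, which fix
$\gamma=1/(2L)$ and $\gamma=1/(4L)$ respectively.

\begin{theorem}[\textbf{Smooth Non-convex}]\label{thm:main}
Let Assumptions~\ref{as:oracle} and~\ref{as:smooth} hold. Let $\vx_t$ be the iterates
of Algorithm~\ref{alg:bgmd} for any step size, compression factor $\xi\in[k/d,1]$,
median accuracy $\epsilon\ge0$ and corruption level $\alpha\in[0,1)$. If $\tau$ is
uniform on $\{1,\dots,T\}$, or is any other random index, then
\begin{equation}\label{eq:main}
\E\|\nabla f(\vx_\tau)\|^2\;\le\;\sigma^2\;\le\;\frac{LR_0}{T}
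+\frac{\sigma^2\xi^{-2}}{(1-\alpha)^2}
+\frac{L^2\epsilon^2}{|\sG|^2(1-\alpha)^2}.
\end{equation}
\end{theorem}

\begin{theorem}[\textbf{Non-convex under PLC}]\label{thm:pl}
Suppose that Assumption~\ref{as:pl} holds as well. Let
$\hat\vx_T:=\sum_{t=0}^{T-1}\lambda_t\vx_t$ for fixed weights $\lambda_t\ge0$ with sum
$1$, for example $\lambda_t\propto(1-\frac{\mu}{8L})^{-(t+1)}$. Let $\Pi$ be the
projection onto $\gX^\ast$, and put $\vx^\ast:=\sum_t\lambda_t\Pi(\vx_t)\in\gX^\ast$
as in \cite{AHJ}. Then
\[
\E\|\hat\vx_T-\vx^\ast\|^2\le\frac{\sigma^2}{\mu^2}
\le\frac{LR_0}{\mu^2}\Big[1-\frac\mu{8L}\Big]^T
+\frac{\sigma^2\xi^{-2}}{\mu^2(1-\alpha)^2}
+\frac{L^2\epsilon^2}{\mu^2|\sG|^2(1-\alpha)^2}.
\]
\end{theorem}

The versions with explicit constants in the appendix of \cite{AHJ} follow too. Their
right-hand sides are sums of non-negative terms, one of which is at least
$2304\,\sigma^2$ in the first case and $3072\,\sigma^2/\mu^2$ in the second.

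Although Theorem~\ref{thm:main} ignores the algorithm, it describes the worst case of
\bgmd{} almost exactly.

\begin{theorem}[\textbf{Tightness}]\label{thm:tight}
Let $b\ge3$, $1\le k<d$, $T\ge2$ and $\gamma,L,\sigma>0$, and let
$A\ge\sigma/L+\gamma\sigma T$. There is an instance satisfying
Assumptions~\ref{as:oracle} and~\ref{as:smooth}, with $R_0=0$, $|\sB|=1$ and
$\vg_t^i=\nabla f(\vx_t)$ for all $i\in\sG$, on which Algorithm~\ref{alg:bgmd} with
exact medians always has $\|\vm_1\|\ge A$ and $\|\vx_2\|\ge A$. For $\tau$ uniform on
$\{1,\dots,T\}$, it satisfies
\[
\E\|\nabla f(\vx_\tau)\|^2=\Big(1-\frac1T\Big)\sigma^2 .
\]
\end{theorem}

This has two further consequences. First, \cite[Lemma~3]{AHJ} asserts that
$\E\|\vm_t\|^2\le4(1-\xi^2)\gamma^2\sigma^2\xi^{-2}$. The right-hand side is at most
$4\gamma^2\sigma^2d^2/k^2$, while $A$ can be arbitrarily large, so that lemma is
false. Second, one cannot replace $\sigma^2$ in \eqref{eq:source} by a variance bound,
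even a bound $\zeta^2$ that also accounts for heterogeneity:
\begin{equation}\label{eq:var}
\frac1{|\sG|}\sum_{i\in\sG}\E_z\|\vg_i(\vx,z)-\nabla f(\vx)\|^2\le\zeta^2
\qquad\text{for all }\vx .
\end{equation}
Indeed, the instance has $\zeta=R_0=\epsilon=0$, so the resulting bound would be zero.

A guarantee in terms of $\zeta$ thus requires a change of algorithm when $k<d$. It is
enough to delete the memory and choose the block uniformly.

\begin{theorem}[\textbf{Uniform Blocks, No Memory}]\label{thm:var}
Let $\sG$ be fixed, let Assumption~\ref{as:smooth} and \eqref{eq:var} hold, and let
$0<\gamma\le1/L$. Let $\sI_t$ be a uniform $k$-subset of the coordinates, independent
of $\vx_t$ and the good gradients. Set $\vx_{t+1}:=\vx_t-\vu_t$, where $\vu_t$ is an
additive $\epsilon$-approximate median of $\{\gamma\mP_t\vg_t^i\}_{i=1}^b$ lying in
the range of $\mP_t$. With $\beta:=k/d$,
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\vx_t)\|^2\le\frac{2R_0}{\beta\gamma T}+D,
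\qquad
D:=\frac{8\zeta^2}{(1-\alpha)^2}
+\frac{2\epsilon^2}{\beta\gamma^2|\sG|^2(1-\alpha)^2}.
\]
\end{theorem}

When all $d$ coordinates are kept, the memory of \bgmd{} vanishes and the two
algorithms coincide. So, in the presence of corruption and with additive accuracy, the
variance version of \eqref{eq:source} holds for \bgmd{} exactly when $k=d$.

\subsection{Proof Outline}
The main theorem is short enough to prove here in full.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every $\vx\in\R^d$, the triangle inequality, Jensen's inequality and
Assumption~\ref{as:oracle} give
\begin{equation}\label{eq:jensen}
\|\nabla f(\vx)\|\le\frac1{|\sG|}\sum_{i\in\sG}\big\|\E_z[\vg_i(\vx,z)]\big\|
\le\frac1{|\sG|}\sum_{i\in\sG}\big(\E_z\|\vg_i(\vx,z)\|^2\big)^{1/2}\le\sigma .
\end{equation}
Taking $\vx=\vx_\tau$ gives the first inequality of \eqref{eq:main}. The second holds
because $0<\xi(1-\alpha)\le1$ and the other two terms are non-negative.
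\end{proof}

\begin{remark}\label{rem:local}
The oracle bound need not hold on all of $\R^d$. Suppose only that
$\E[\vg_t^i\mid\vx_t]=\nabla f_i(\vx_t)$ and $\E\|\vg_t^i\|^2\le\sigma^2$ for
$i\in\sG$ and $0\le t\le T$. The conditional Jensen inequality gives
$\E\|\nabla f(\vx_t)\|^2\le\sigma^2$ for each such $t$, which suffices for
\eqref{eq:source} and for Theorem~\ref{thm:pl}.
\end{remark}

The complementary results use two standard lemmas. Theorem~\ref{thm:pl} follows by
combining \eqref{eq:jensen} with the first.

\begin{lemma}[\textbf{Bounding the Distance to the Solutions}]\label{lem:eb}
If $f$ is differentiable and satisfies Assumption~\ref{as:pl}, then
$\dist(\vx,\gX^\ast)\le\|\nabla f(\vx)\|/\mu$ for all $\vx$.
\end{lemma}

\begin{lemma}[\textbf{Bounding the Median}]\label{lem:gm}
If $\vu$ is an additive $\epsilon$-approximate median of $\vy_1,\dots,\vy_b$, then for
every $\vv$,
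\[
(1-\alpha)|\sG|\,\|\vu-\vv\|\le2\sum_{i\in\sG}\|\vy_i-\vv\|+\epsilon .
\]
In particular, if all good points equal $\vv$, then the exact median is $\vv$.
\end{lemma}

For Theorem~\ref{thm:tight}, the adversary sends one large vector. The median rejects
it, but the memory stores part of it and hands that part to every good sample at the
next step. For Theorem~\ref{thm:var}, we insert Lemma~\ref{lem:gm} into the smoothness
inequality. The appendix contains complete proofs.

\section{Conclusion}
The main guarantee for \bgmd{} is a direct consequence of its oracle assumption, and
the bound $\sigma^2$ obtained in this way is asymptotically the true worst case of the
algorithm. Block medians do admit a variance guarantee for every $\alpha<1$ when the
block is uniform and the shared memory is removed.

\section{Limitation}
Theorem~\ref{thm:tight} concerns the algorithm as specified in \cite{AHJ}, against a
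worst-case adversary. It does not address the implementation or the experiments
reported there. Theorem~\ref{thm:var} pays a factor $d/k$ in the number of steps, and
does not capture any benefit of choosing coordinates by importance.

\appendix
\bigskip
\begin{center}\textbf{\Large Remaining Proofs}\end{center}

\section{Proof of Lemma~\ref{lem:eb}}
\begin{proof}
Let $h:=\sqrt{f-f^\ast}$ and $0<c<\sqrt{\mu/2}$. The function
$h(\cdot)+c\|\cdot-\vx\|$ is continuous and coercive, so it has a minimizer $\vy$. By
the triangle inequality, $h(\vy')\ge h(\vy)-c\|\vy'-\vy\|$ for all $\vy'$.

If $h(\vy)>0$, then $h$ is differentiable at $\vy$, and the last inequality forces
$\|\nabla h(\vy)\|\le c$. But PLC gives
$\|\nabla h(\vy)\|=\|\nabla f(\vy)\|/(2h(\vy))\ge\sqrt{\mu/2}>c$. Hence $h(\vy)=0$,
that is, $\vy\in\gX^\ast$. Comparing the penalized values at $\vy$ and $\vx$, and
using PLC again,
\[
c\,\dist(\vx,\gX^\ast)\le c\|\vy-\vx\|\le h(\vx)\le\|\nabla f(\vx)\|/\sqrt{2\mu}.
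\]
Now let $c$ increase to $\sqrt{\mu/2}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:gm}}
\begin{proof}
The triangle inequality gives
\[
\|\vu-\vy_i\|-\|\vv-\vy_i\|\ge
\begin{cases}
\|\vu-\vv\|-2\|\vy_i-\vv\|,& i\in\sG,\\
-\|\vu-\vv\|,& i\in\sB.
\end{cases}
\]
Sum over $i$. The left side totals $\Phi(\vu)-\Phi(\vv)\le\epsilon$, and
$|\sG|-|\sB|=(1-\alpha)|\sG|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:pl}}
\begin{proof}
The set $\gX^\ast$ is closed and convex, so $\Pi$ is well defined and
$\vx^\ast\in\gX^\ast$. By convexity of $\|\cdot\|^2$, Lemma~\ref{lem:eb} and
\eqref{eq:jensen},
\[
\E\|\hat\vx_T-\vx^\ast\|^2\le\sum_t\lambda_t\,\E\|\vx_t-\Pi(\vx_t)\|^2
\le\frac1{\mu^2}\sum_t\lambda_t\,\E\|\nabla f(\vx_t)\|^2\le\frac{\sigma^2}{\mu^2}.
\]
The second inequality of the theorem again follows from $0<\xi(1-\alpha)\le1$.
\end{proof}

\begin{remark}
When imposed on all of $\R^d$, the hypotheses of Theorem~\ref{thm:pl} force $f$ to be
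constant. Indeed, every point lies within $\sigma/\mu$ of $\gX^\ast$. If some $\vx$
were outside $\gX^\ast$, then by convexity $\Pi(\vx)+s(\vx-\Pi(\vx))$ would be at
distance $s\|\vx-\Pi(\vx)\|$ from $\gX^\ast$ for every $s>0$, a contradiction. The
proof above does not use this degeneracy, so it also covers the setting of
Remark~\ref{rem:local}.
\end{remark}

\section{Proof of Theorem~\ref{thm:tight}}
\begin{proof}
\textbf{The instance.} Let every good loss be the Huber function
\[
f(\vx)=\begin{cases}
\frac L2\|\vx\|^2,&\|\vx\|\le\sigma/L,\\[2pt]
\sigma\|\vx\|-\frac{\sigma^2}{2L},&\|\vx\|\ge\sigma/L,
\end{cases}
\]
and let the good oracles return $\nabla f$. The vector $\nabla f(\vx)$ is the
projection of $L\vx$ onto the ball of radius $\sigma$ about the origin. So $\nabla f$
is $L$-Lipschitz and $\|\nabla f(\vx)\|=\min\{L\|\vx\|,\sigma\}$, which verifies
Assumptions~\ref{as:oracle} and~\ref{as:smooth}. Start at the minimizer
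$\vx_0=\mathbf 0$. The corrupt index sends $(bA/\gamma)\mathbf 1$ at $t=0$, where
$\mathbf 1$ is the all-ones vector, and sends $\nabla f(\vx_t)$ at every $t\ge1$.

\textbf{The first two steps.} At $t=0$ the good vectors $\vp_0^i$ are zero and the
corrupt one is $bA\mathbf 1$. Since $\alpha=1/(b-1)<1$, Lemma~\ref{lem:gm} shows that
the median is zero. Hence
\[
\vx_1=\mathbf 0,\qquad \vm_1=A(\mI-\mP_0)\mathbf 1,
\]
and $\|\vm_1\|\ge A$ because $k<d$. At $t=1$ every $\vp_1^i$ equals $\vm_1$, so the
scores are positive exactly outside $\sI_0$. Thus $\sI_1$ contains some
$j\notin\sI_0$. For this $j$ we have $\vx_2[j]=-A$, so $\|\vx_2\|\ge A$.

\textbf{The later steps.} For $t\ge1$, all $b$ vectors equal
$\vp_t:=\gamma\nabla f(\vx_t)+\vm_t$. Therefore $\vx_{t+1}=\vx_t-\mP_t\vp_t$ and
$\vm_{t+1}=(\mI-\mP_t)\vp_t$. The difference $\vy_t:=\vx_t-\vm_t$ then satisfies
$\vy_{t+1}=\vy_t-\gamma\nabla f(\vx_t)$. Since $\vy_1[j]=-A$,
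\[
\vy_s[j]\le-A+\gamma\sigma(s-1)\le-\sigma/L\qquad(1\le s\le T).
\]
Fix $t$ with $2\le t\le T$. Let $s$ be the largest index in $\{2,\dots,t\}$ with
$j\in\sI_{s-1}$; it exists because $j\in\sI_1$. Then $\vm_s[j]=0$, and coordinate $j$
of the iterate does not change between times $s$ and $t$. So
\[
\vx_t[j]=\vx_s[j]=\vy_s[j]\le-\sigma/L .
\]
It follows that $\|\nabla f(\vx_t)\|=\sigma$ for $2\le t\le T$, whichever blocks were
drawn. As $\nabla f(\vx_1)=\mathbf 0$, averaging over $t=1,\dots,T$ gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:var}}
\begin{proof}
Put $\vv_t:=\gamma\mP_t\nabla f(\vx_t)$. Since $\vu_t$ lies in the range of $\mP_t$,
we have $\langle\nabla f(\vx_t),\vu_t\rangle=\langle\vv_t,\vu_t\rangle/\gamma$.
Smoothness and $L\le1/\gamma$ give
\[
f(\vx_{t+1})\le f(\vx_t)-\frac{\langle\vv_t,\vu_t\rangle}{\gamma}
+\frac{\|\vu_t\|^2}{2\gamma}
=f(\vx_t)+\frac{\|\vu_t-\vv_t\|^2-\|\vv_t\|^2}{2\gamma}.
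\]
By Lemma~\ref{lem:gm} and the Cauchy--Schwarz inequality,
\[
\|\vu_t-\vv_t\|^2\le\frac{8\gamma^2}{(1-\alpha)^2|\sG|}
\sum_{i\in\sG}\big\|\mP_t\big(\vg_t^i-\nabla f(\vx_t)\big)\big\|^2
+\frac{2\epsilon^2}{|\sG|^2(1-\alpha)^2}.
\]
Write $\E_t$ for expectation given $\vx_t$. A uniform block satisfies
$\E\|\mP_t\vy\|^2=\beta\|\vy\|^2$ for each fixed $\vy$. By independence and
\eqref{eq:var}, we get $\E_t\|\vu_t-\vv_t\|^2\le\beta\gamma^2D$ and
$\E_t\|\vv_t\|^2=\beta\gamma^2\|\nabla f(\vx_t)\|^2$. Hence
\[
\E_t[f(\vx_{t+1})-f^\ast]+\frac{\beta\gamma}2\|\nabla f(\vx_t)\|^2
\le f(\vx_t)-f^\ast+\frac{\beta\gamma}2D .
\]
All terms are non-negative, so by induction their expectations are finite. Take
expectations, sum over $t=0,\dots,T-1$, and divide by $\beta\gamma T/2$.
\end{proof}

\begin{thebibliography}{WLCG20}
\bibitem[AHJ+22]{AHJ} A.~Acharya, A.~Hashemi, P.~Jain, S.~Sanghavi, I.~Dhillon and
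U.~Topcu. Robust training in high dimensions via block coordinate geometric median
descent. \emph{AISTATS}, PMLR 151:11145--11168, 2022. arXiv:2106.08882.

\bibitem[AS20]{AS} A.~Ajalloeian and S.~U. Stich. On the convergence of SGD with
biased gradients. arXiv preprint, 2020.

\bibitem[GDH26]{GDH} R.~Gaucher, A.~Dieuleveut and H.~Hendrikx. From inexact gradients
to Byzantine robustness: acceleration and optimization under similarity.
arXiv:2602.03329, 2026.

\bibitem[GHX+26]{GHX} D.~Gupta, A.~Honsell, C.~Xu, N.~Gupta and G.~Neglia. Reconciling
communication compression and Byzantine-robustness in distributed learning.
\emph{AISTATS}, 2026. arXiv:2508.17129.

\bibitem[Iof00]{Iof} A.~D. Ioffe. Metric regularity and subdifferential calculus.
\emph{Russian Mathematical Surveys}, 55(3), 2000.

\bibitem[KNS16]{KNS16} H.~Karimi, J.~Nutini and M.~Schmidt. Linear convergence of
gradient and proximal-gradient methods under the Polyak-\L{}ojasiewicz condition.
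\emph{ECML PKDD}, 2016. arXiv:1608.04636.

\bibitem[KNS26]{KNS26} H.~Karimi, J.~Nutini and M.~Schmidt. The Polyak-\L{}ojasiewicz
paper: a 10-year retrospective. arXiv:2611.17745, 2026.

\bibitem[KRSJ19]{KRSJ} S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich and M.~Jaggi. Error
feedback fixes SignSGD and other gradient compression schemes. \emph{ICML}, 2019.

\bibitem[LR91]{LR} H.~P. Lopuha\"a and P.~J. Rousseeuw. Breakdown points of affine
equivariant estimators of multivariate location and covariance matrices.
\emph{Annals of Statistics}, 19(1), 1991.

\bibitem[Min15]{Min} S.~Minsker. Geometric median and robust estimation in Banach
spaces. \emph{Bernoulli}, 21(4), 2015.

\bibitem[Nes12]{Nes} Y.~Nesterov. Efficiency of coordinate descent methods on
huge-scale optimization problems. \emph{SIAM Journal on Optimization}, 22(2), 2012.

\bibitem[NND+18]{NND} L.~M. Nguyen, P.~H. Nguyen, M.~van Dijk, P.~Richt\'arik,
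K.~Scheinberg and M.~Tak\'a\v{c}. SGD and Hogwild! Convergence without the bounded
gradients assumption. \emph{ICML}, 2018. arXiv:1802.03801.

\bibitem[SCJ18]{SCJ} S.~U. Stich, J.-B. Cordonnier and M.~Jaggi. Sparsified SGD with
memory. \emph{NeurIPS}, 2018.

\bibitem[WLCG20]{WLCG} Z.~Wu, Q.~Ling, T.~Chen and G.~B. Giannakis. Federated
variance-reduced stochastic gradient descent with robustness to Byzantine attacks.
\emph{IEEE Transactions on Signal Processing}, 68, 2020. arXiv:1912.12716.

\bibitem[ZL21]{ZL} H.~Zhu and Q.~Ling. BROADCAST: reducing both stochastic and
compression noise to robustify communication-efficient federated learning.
arXiv:2104.06685, 2021.
\end{thebibliography}
\end{document}
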